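# When Do Known Gaps Help? Single-pass Streaming Bandit Exploration with Random and Smoothed Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Assadi and Wang proved that finding the best of $n$ arms in one pass over an adversarially ordered stream can take far more than $H=\sum_{i\ge2}\Delta_{[i]}^{-2}$ arm pulls, even when every gap $\Delta_{[i]}$ is known. Their hard gaps are built from an arithmetic progression. We ask which lists of known gaps are hard. We answer this up to $\mathrm{polylog}(n)$ factors in two models of random gaps, where the adversary chooses the order and the best mean after seeing the gaps.

First, perturb each gap of an arbitrary list by an independent factor uniform in $[1-\sigma,1]$, with $\sigma\le1/2$. We determine the worst-case overhead over $H$ for every such $\sigma$ and every memory size. With one stored arm, it falls from $n$ to $n^{2/3}$ as $\sigma$ grows from $n^{-3/2}$ to $n^{-2/3}$, and then stays at $n^{2/3}$.

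Second, for independent gaps whose total density is unimodal, we give a formula for the sample complexity that holds with probability $1-o(1)$. Uniformly random gaps have only polylogarithmic overhead, and power-law gaps exhibit five phases. One algorithm, which knows the gaps but not their distribution, attains all the upper bounds.

## 1 Introduction

In streaming multi-armed bandits (MAB), introduced by Assadi and Wang [2], $n$ arms arrive one at a time. An algorithm may pull the arriving arm and the few arms it has stored, and a discarded arm is lost. The goal is to return the arm with the highest mean $p^*$. Let $\Delta_{[i]}$ be the gap between the best and the $i$-th best mean. If $\Delta_{[2]}$ is known, one pass, one stored arm and $O(n/\Delta_{[2]}^2)$ pulls suffice [2]. Without a memory constraint, the sample complexity is essentially $H=\sum_{i\ge2}\Delta_{[i]}^{-2}$, which can be smaller by a factor of $n$.

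Assadi and Wang [3] studied what prior knowledge lets a single pass approach $H$. They gave an algorithm for randomly ordered streams. For adversarial order, their Theorem 4 shows that even knowing *all* the gaps is insufficient: for $t=o(n)$, there is a list of gaps for which a memory of $t/8$ arms forces $\Omega((n/t)H)$ pulls.

That list is very special. If all gaps are known, the set of means is known up to translation. The list in [3] overlaps heavily with its own translates, so a prefix of the stream fits many values of $p^*$. For a less symmetric list, a few accurate measurements might locate $p^*$ long before the best arm arrives. Accuracy costs pulls, however, and a sufficiently crowded list fits almost any inaccurate measurements. This suggests the following question.

> *For which lists of known gaps is a single adversarially ordered pass expensive, and by how much?*

### 1.1 Our Contributions

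A *profile* is a list $\Gamma=(\gamma_1,\dots,\gamma_n)$ of gaps, not necessarily sorted, with $\gamma_1=0$ and $\gamma_2,\dots,\gamma_n\in(0,1/4]$. Let $S(\Gamma,m)$ be the optimal single-pass sample complexity when $\Gamma$ is known, the memory is $m$ arms, and the order and $p^*$ are worst-case. We call $S/H$ the *overhead*. Throughout, $1\le m<n$, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$ only.

Our first result is a smoothed analysis in the sense of Spielman and Teng [16]. Given a *base* $b_2,\dots,b_n\in(0,1/4]$, its *$\sigma$-perturbation* draws each $\gamma_i$ independently and uniformly from $[(1-\sigma)b_i,b_i]$.

**Theorem 1.** *Let $0<\sigma\le1/2$ and*
$$\rho=\min\left\{\frac nm,\ \max\left\{\Big(\frac{n^2}{m}\Big)^{1/3},\ \Big(\frac{n^2}{\sigma^2m}\Big)^{1/5}\right\}\right\}.$$
*For every base, the $\sigma$-perturbation satisfies $S(\Gamma,m)=\tilde O(\rho H)$ with probability $1-o(1)$. For some base, it satisfies $S(\Gamma,m)=\tilde\Omega(\rho H)$ with probability $1-o(1)$.*

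For $m=1$, the overhead $\rho$ equals $n$ when $\sigma\le n^{-3/2}$, equals $n^{2/3}$ when $\sigma\ge n^{-2/3}$, and equals $(n/\sigma)^{2/5}$ in between. Thus a polynomially small perturbation destroys the linear overhead, but an overhead of $n^{2/3}$ survives even constant-factor perturbations.

Our second result determines the sample complexity of individual random profiles. Suppose $\gamma_2,\dots,\gamma_n$ are independent with densities $f_2,\dots,f_n$ on $(0,1/4]$. Their *intensity* is $\lambda=\sum_if_i$, extended by zero to $\mathbb R$. It is *unimodal* if $\lambda(b)\ge\min\{\lambda(a),\lambda(c)\}$ whenever $a\le b\le c$.

Put $q=\lceil10\ln n\rceil$. An *$m$-ramp* consists of a real $g>0$, an integer $\kappa\ge m$ and a real $U\ge q^2$ such that
$$g\,\lambda(ug)\ \ge\ \max\{\kappa,\sqrt{\kappa u}\}\qquad\text{for all }u\in[1,U].\tag{1}$$
Its *value* is $\kappa U/g^2$. Let $\Phi_m(\lambda)$ be the supremum of these values, or $0$ if there is no $m$-ramp.

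A ramp describes a stream that climbs $U$ steps of height $g$, with $\kappa$ arms per step. The term $\kappa$ in (1) says that the profile has room for the earlier arms. The term $\sqrt{\kappa u}$ says that the profile is too crowded for affordable measurements to identify them.

**Theorem 2.** *If the gaps are independent with unimodal intensity $\lambda$, then with probability $1-o(1)$, for all $m$ simultaneously,*
$$S(\Gamma,m)=\tilde\Theta\big(H+\Phi_m(\lambda)\big).$$

**Corollary 3.** *Fix $\beta>0$ and let the gaps be i.i.d. with $\Pr(\gamma_i\le a)=(4a)^\beta$ on $(0,1/4]$. With probability $1-o(1)$,*
$$H=\tilde\Theta(n^{2/\beta}+n),\qquad S(\Gamma,m)=\tilde\Theta\Big(n^{2/\beta}+n+\min\big\{n^2,\ m(n/m)^{3/\beta}\big\}\Big).$$

For one stored arm, this gives the following table, up to polylogarithmic factors. The bound of [2] is about $n^{1+2/\beta}$ in every column.

| | $\beta\le1$ | $1\le\beta\le\frac32$ | $\frac32\le\beta\le2$ | $2\le\beta\le3$ | $\beta\ge3$ |
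|---|---|---|---|---|---|
| $S(\Gamma,1)$ | $n^{2/\beta}$ | $n^2$ | $n^{3/\beta}$ | $n^{3/\beta}$ | $n$ |
| Overhead | $1$ | $n^{2-2/\beta}$ | $n^{1/\beta}$ | $n^{3/\beta-1}$ | $1$ |

In particular, uniformly random gaps need $\tilde\Theta(n^2)$ pulls, while evenly spaced gaps need $\tilde\Theta(n^3)$ (Remark 4.2). The two profiles have the same $H$ and $\Delta_{[2]}$ up to polylogarithmic factors.

### 1.2 Related Work

The closest work is [3], whose Theorem 4 supplies the idea of a rising staircase in our lower bounds. Our staircase need not be a legal input, and it only has to match the profile to a precision that tightens with distance. To our knowledge, the best previous upper bound for one adversarially ordered pass with known gaps and small memory is $O(n/\Delta_{[2]}^2)$ [2]. Other instance-sensitive bounds use random order [3] or multiple passes [8, 9]. Multi-pass lower bounds appear in [4, 9].

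Offline, even knowing the means up to a permutation leaves an $\Omega(H)$ lower bound [15]. Knowing $p^*$ turns the problem into a thresholding problem [13], and our algorithm can be seen as learning that threshold from the gaps. It discards arms in the manner of successive elimination [6]. Power-law gaps are standard in infinite-armed bandits [5].

The fact that random sets avoid large sumsets is familiar from work on random Cayley graphs [7, 11, 1]. We prove the elementary approximate version that we need.

## 2 Preliminaries

**The model.** Rewards lie in $[0,1]$, and pulls are independent. A stream *has profile* $\Gamma$ if its means are $p^*-\gamma_1,\dots,p^*-\gamma_n$ in some order, for some $p^*$. An algorithm with memory $m$ may pull the arriving arm and its stored arms. It must keep at most $m$ of these arms before moving on, and it finally outputs a stored arm. As is standard, only stored arms count as memory.

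Formally, $S(\Gamma,m)$ is the least $T$ for which some such algorithm makes at most $T$ pulls and succeeds with probability at least $9/10$ on every stream with profile $\Gamma$. Our lower bounds use only Bernoulli arms. We assume that $n$ is sufficiently large.

**Technical tools.** Besides the Chernoff–Hoeffding bounds, we use two known results. The first combines the divergence decomposition [10, 12], Pinsker's inequality, and the bound $\mathrm{kl}(p,p')\le6(p-p')^2$ on $[1/4,3/4]$.

**Proposition 2.1.** *Consider two Bernoulli streams with means $p_a,p'_a\in[1/4,3/4]$, and an algorithm making boundedly many pulls. Let $E$ be an event determined at a stopping time. Let $T_a$ be the expected number of pulls of arm $a$ up to that time on the first stream. Then*
$$\big(\Pr(E)-{\Pr}'(E)\big)^2\le3\sum_aT_a(p_a-p'_a)^2 .$$

**Proposition 2.2** ([15, Theorem 1]). *Fix Bernoulli means in $[1/4,3/4]$ with a unique maximum. An algorithm that finds the best arm with probability at least $7/8$ on every permutation of them makes $\Omega(H)$ expected pulls on a random permutation. In particular, $S(\Gamma,m)=\Omega(H)$.*

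## 3 The Regularity Lemma for Random Gaps

For an interval $I$, write $\Lambda(I)=\int_I\lambda$ and $N(I)=|\{i\ge2:\gamma_i\in I\}|$.

A *grid* is a $q\times q$ array $(\gamma_{uv})$ of nonzero entries of $\Gamma$, with distinct indices, that has the following property. For all $u,v\ge2$, the interval between $\gamma_{uv}$ and $\gamma_{u1}+\gamma_{1v}-\gamma_{11}$ has $\Lambda$-measure at most $1/4$.

**Lemma 3.1.** *Independent gaps with intensity $\lambda$ satisfy the following with probability $1-O(1/q)$.*

- **(R1)** *Every interval $I$ has $N(I)\le2\Lambda(I)+4q$. If $\Lambda(I)\ge3q$, then $N(I)\ge1$.*
- **(R2)** *There is no grid.*
- **(R3)** *$\Lambda((0,a])\ge N((0,a])/(8q^2)$ for every $a>0$.*

We call such a profile *regular*.

*Proof.* (R1). Cut $\mathbb R$ into at most $n$ consecutive intervals of $\Lambda$-measure $q$, except that the last may have smaller measure. A piece holds more than $2q$ gaps with probability at most $e^{-q/3}$. A piece of measure $q$ is empty with probability at most $e^{-q}$. With probability $1-O(n^{-2})$, neither happens for any piece. An interval $I$ meets at most $\Lambda(I)/q+2$ pieces, and it contains a piece of measure $q$ if $\Lambda(I)\ge3q$. This gives (R1).

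(R2). Choose the indices of the first row and column, in at most $n^{2q-1}$ ways, and condition on their values. Each other entry must then lie in a prescribed interval $J_{uv}$ with $\Lambda(J_{uv})\le1/2$. By independence, the expected number of completions is at most
$$\prod_{u,v\ge2}\ \sum_{i\ge 2}\Pr(\gamma_i\in J_{uv})\le2^{-(q-1)^2}.$$
Since $n\le e^{q/10}$, the expected number of grids is $e^{-\Omega(q^2)}$.

(R3). Choose $a_0$ with $\Lambda((0,a_0])=1/q$. With probability at least $1-1/q$, no nonzero gap is at most $a_0$. This gives (R3) whenever $N((0,a])<8q$. For larger counts, (R1) gives $\Lambda((0,a])\ge N((0,a])/4$. ∎

## 4 Lower Bounds

### 4.1 The Approximate Staircase Lemma

**The high-level idea.** We run the algorithm on a reference stream that climbs $L$ steps of height $g$, with $k$ arms per step. Any of these arms could become the best by rising about $g$, provided the other arms seen so far are moved onto the corresponding translate of $\Gamma$. We move an arm $u$ steps back by at most $g/\sqrt{ku}$. Summed over all choices of the best arm, its squared displacements form a harmonic series. Each pull therefore gives only $O(g^2\log n)$ information against all $kL$ alternatives together.

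**Lemma 4.1.** *Let $k\ge4m$ and $L\ge1$ be integers, let $g>0$ satisfy $(L+1)g\le1/4$, and let $o_1,\dots,o_k\in[0,g]$. Suppose $\Gamma$ has nonzero entries $\gamma_{u,i}$, for $u\in[L]$ and $i\in[k]$, with distinct indices and*
$$|\gamma_{u,i}-(ug+o_i)|\le g/\sqrt{ku}.$$
*Then $S(\Gamma,m)=\Omega\big(kL/(g^2\log n)\big)$.*

*Such offsets and entries exist if (R1) holds and, for some $0<w\le g$,*
$$\lambda(a)\ge3q\max\{k/w,\ \sqrt{ku}/g\}\qquad\text{for all }u\in[L],\ a\in[ug,ug+w).\tag{2}$$

**The formal proof.** Note that $kL<n$. Divide the first $kL$ positions of the stream into $L$ blocks of size $k$, and let $(j,i)$ be position $i$ of block $j$.

> **A reference stream and its alternatives**
>
> 1. In the *reference stream*, arm $(j,i)$ has mean $\frac12+jg-o_i$. All later arms have mean $\frac12$.
> 2. In *alternative $(j,i)$*, arm $(j,i)$ has mean $p^*=\frac12+(j+1)g$. Every other arm $(j',i')$ with $j'\le j$ has mean $p^*-\gamma_{j-j'+1,\,i'}$. The unused entries of $\Gamma$ give the gaps of the remaining positions.

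Every alternative has profile $\Gamma$, and all means lie in $[1/4,3/4]$.

Take a correct algorithm with budget $T$ and run it on the reference stream, still enforcing its budget and memory. Let $T_{j,i}$ be the expected number of pulls of arm $(j,i)$. Let $E_{j,i}$ be the event that this arm is stored when the algorithm moves past block $j$.

On alternative $(j,i)$, the event $E_{j,i}$ has probability at least $9/10$. On the reference stream, its probability averaged over $i$ is at most $m/k\le1/4$. By convexity, the squared differences between these probabilities sum to at least $kL/3$. Proposition 2.1, applied at the end of block $j$, gives
$$\frac{kL}3\le3\sum_{j,i}\Bigg(4g^2T_{j,i}+\sum_{j'\le j}\sum_{i'}\frac{g^2\,T_{j',i'}}{k(j-j'+1)}\Bigg)\le3g^2T(5+\ln L).$$
This proves the lower bound.

For the second statement, put $o_i=(i-1)w/k$. Consider the half-open intervals that start at $ug+o_i$ and have length $\min\{w/k,\,g/\sqrt{ku}\}$. They are disjoint. By (2), each has $\Lambda$-measure at least $3q$, so each contains a gap by (R1). ∎

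**Remark 4.2.** Let $\gamma_i=(i-1)/(4n)$ and $m=1$. Lemma 4.1 applies with $k=4$, $g=1/n$, $o_i=(i-1)/(4n)$ and $L=\lfloor n/4\rfloor-1$. Together with [2], it gives $S(\Gamma,1)=\tilde\Theta(n^3)$, although $H=\Theta(n^2)$. This is the phenomenon of [3, Theorem 4] in its simplest form.

### 4.2 The Lower Bound of Theorem 2

Let $\Gamma$ be regular and let $(g_0,\kappa,U)$ be an $m$-ramp. Since $\lambda(Ug_0)>0$, we have $Ug_0\le1/4$. Set
$$g=w=12qg_0,\qquad k=4\kappa,\qquad L=\lfloor U/(12q)\rfloor-1\ge U/(24q).$$
Then $(L+1)g\le Ug_0$. For $u\in[L]$ and $a\in[ug,(u+1)g)$, condition (1) gives $\lambda(a)\ge\max\{\kappa,\sqrt{\kappa u}\}/g_0$, which implies (2). Hence
$$S(\Gamma,m)=\Omega\big(\kappa U/(q^4g_0^2)\big).$$
Taking the supremum over ramps and using Proposition 2.2 gives $S(\Gamma,m)=\tilde\Omega(H+\Phi_m(\lambda))$. This direction does not use unimodality. ∎

### 4.3 The Lower Bound of Theorem 1

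If $\rho<q^3$, Proposition 2.2 suffices. Otherwise, we choose the base at random.

> **A hard distribution of bases**
>
> 1. Set $L=\lfloor\rho/q^2\rfloor$, $k=4m$, $g=1/(16n)$ and $w=\min\{1,\sigma L\}\,g$.
> 2. Let $W=\bigcup_{u\in[L]}\big[ug,\ (ug+w)/(1-\sigma)\big]$, which lies in $[g,4Lg]\subseteq(0,1/4]$.
> 3. Let $\psi(b)=3q\max\{k/w,\ \sqrt{kb/g}/g\}$ on $W$ and $\psi=0$ elsewhere. Put $Z=\int\psi\ge1$.
> 4. Draw $\lceil Z\rceil$ base values independently with density $\psi/Z$. Set all others to $1/4$.

**The construction fits in $n$ arms.** The length of $W\cap[0,a]$ is at most $4wa/g$. This is trivial if $w=g$. Otherwise, each interval defining $W$ has length $(w+\sigma ug)/(1-\sigma)\le4w$, and at most $a/g$ of them meet $[0,a]$. Consequently, for $j\ge0$,
$$\int_{2^jg}^{2^{j+1}g}\psi=O\Big(q\big(k2^j+\min\{1,\sigma L\}\sqrt k\,2^{3j/2}\big)\Big).\tag{3}$$
The definition of $\rho$ gives $m\rho\le n$ and $\min\{1,\sigma\rho\}^2m\rho^3\le n^2$. Summing (3) over $2^j\le4L$ therefore yields
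$$Z=O\Big(q\big(kL+\min\{1,\sigma L\}\sqrt k\,L^{3/2}\big)\Big)=O(n/q).$$
So $\lceil Z\rceil\le n-1$.

**$H$ is small.** Estimate (3) also gives $\int\psi(b)b^{-2}\,db=O(qk/g^2)$. Perturbation increases $b^{-2}$ by a factor of at most $4$, and the padding contributes at most $64n\le1/g^2$. Thus $\mathbb E[H]=O(qk/g^2)$. By Markov's inequality, $H\le q^2k/g^2$ with probability $1-O(1/q)$.

**$S$ is large.** Over the joint choice of the base and the perturbation, the gaps are independent and have densities. For $a\in[ug,ug+w)$, the interval $[a,a/(1-\sigma)]$ lies in $W$, where $\psi$ is nondecreasing. The intensity therefore satisfies
$$\lambda(a)\ge\int_a^{a/(1-\sigma)}\frac{\psi(b)}{\sigma b}\,db\ge\psi(a)\,\frac{-\ln(1-\sigma)}{\sigma}\ge\psi(a).$$
So (2) holds. By Lemmas 3.1 and 4.1, with joint probability $1-O(1/q)$ we have $S(\Gamma,m)/H=\Omega(L/q^3)=\tilde\Omega(\rho)$. By averaging, some fixed base achieves this with probability $1-O(1/q)$ over its perturbation. ∎

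## 5 The Algorithm

The algorithm keeps a confidence interval $I_a$, initially $\mathbb R$, for every arm $a$ seen so far, including discarded arms. Call a number $z$ *feasible* if there is an injection $\pi$ from the arms seen so far to $[n]$ such that
$$z-\gamma_{\pi(a)}\in I_a\qquad\text{for every such arm }a.$$
Let $\tau$ be the smallest feasible number. Once each arm seen has been measured, the feasible set is a finite union of compact intervals, and $\tau$ can be computed by bipartite matching. If the set is empty, the algorithm aborts.

Let $r_\ell=2^{-\ell}\sqrt n\,\Delta_{[2]}$, and let $J=O(\log n)$ be the least integer with $2r_J<\Delta_{[2]}$. Let $\nu(c)$ be the exponent of the largest power of two dividing $c$.

> **FIT-THE-GAPS** (input: $\Gamma$, $m$, $\delta$; all counters $c_\ell$ start at $0$)
>
> 1. When an arm $a$ arrives, give it level $0$, call MEASURE$(a,r_0)$, add it to the *pool*, and call THIN$(m)$.
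> 2. When the stream ends, call THIN$(1)$ and return the remaining arm.
>
> **MEASURE$(a,\varepsilon)$.** Pull $a$ afresh $\lceil\ln(2n(J+1)/\delta)/(2\varepsilon^2)\rceil$ times. With $\hat p$ the empirical mean, intersect $I_a$ with $[\hat p-\varepsilon,\hat p+\varepsilon]$.
>
> **THIN$(s)$.** While the pool has more than $s$ arms, recompute $\tau$ and do the following.
>
> - If some arm in the pool has $\max I_a<\tau$, discard one such arm.
> - Otherwise, let $\ell-1$ be the lowest level in the pool, and run a *level-$\ell$ round*. For each pool arm $a$ of level $\ell-1$, *promote* it to level $\ell$, increment $c_\ell$, and call MEASURE$(a,\ r_\ell\,2^{-\nu(c_\ell)/2})$.

The pool consists of at most $m$ stored arms and the arriving arm, so the memory is $m$.

### 5.1 A High-level Overview of the Analysis

The threshold $\tau$ is a lower bound on $p^*$ that only rises. An arm is expensive only if it is close to $\tau$. Feasibility limits how many arms can be close to any one value of $\tau$. An expensive run must therefore contain a long staircase of thresholds.

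The factor $2^{-\nu(c_\ell)/2}$ guards against such staircases. It follows a ruler pattern, similar to the restart schedule of [14], and costs only a logarithmic factor. In exchange, any $P\ge q$ consecutive promotions to a level include $q$ arms measured about $\sqrt{P/q}$ times more accurately than that level requires.

Every later threshold must fit these measurements. Many thresholds fitting the same $q$ arms produce an approximate sumset in $\Gamma$. By (R2), this can happen only where $\lambda$ is large. A long staircase thus forces essentially the same density condition that drove the lower bound.

### 5.2 The Formal Analysis

Let $\mathcal E$ be the event that every interval $I_a$ always contains the mean $p_a$.

**Lemma 5.1 (Correctness).** *At the start of a level-$\ell$ round, every pool arm has $\tau\in I_a$ and $|I_a|\le4r_\ell$, and the pool has at most $1+N((0,4r_\ell])$ arms. Moreover, $\Pr(\mathcal E)\ge1-\delta$, and on $\mathcal E$ the algorithm returns the best arm.*

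*Proof.* No arm can be discarded when a round starts, so $\tau\le\max I_a$. Feasibility and the nonnegativity of the gaps give $\tau\ge\min I_a$. All pool arms have level at least $\ell-1$, so $|I_a|\le4r_\ell$. The injection witnessing $\tau$ therefore gives them distinct entries of $\Gamma$ that are at most $4r_\ell$. This proves the bound on the pool.

The pool has at least two arms, so $\Delta_{[2]}\le4r_\ell=2r_{\ell-1}$, and hence $\ell\le J$. There are thus at most $n(J+1)$ measurements. Hoeffding's inequality and a union bound give $\Pr(\mathcal E)\ge1-\delta$. On $\mathcal E$, the number $p^*$ is always feasible. Then $\tau\le p^*$, and the best arm is never discarded. ∎

From now on we assume $\mathcal E$. Let $M_\ell$ be the number of promotions to level $\ell$ made in Line 1.

**Lemma 5.2 (Sample Complexity).** *The number of pulls is*
$$O\Big(\log(n/\delta)\,\log^2n\cdot\big(H+\max_\ell M_\ell/r_\ell^2\big)\Big).$$

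*Proof.* Rounding up costs at most $n(J+1)=O(H\log n)$ pulls. Level $0$ costs $O(\log(n/\delta)/\Delta_{[2]}^2)$ further pulls. Line 2 has at most one round of each level $\ell$. By Lemma 5.1, that round promotes at most $2N((0,4r_\ell])\le32Hr_\ell^2$ arms. Finally, $\sum_{c\le C}2^{\nu(c)}\le C(1+\log_2C)$, and each counter is at most $n$. Summing over the levels proves the lemma. ∎

**Extracting a staircase.** Fix a level $\ell$ with $M_\ell\ge1$ and write $r=r_\ell$. We consider only level-$\ell$ rounds in Line 1, whose pools have exactly $m+1$ arms.

The *height* of a round, and of its promotions, is the value of $\tau$ at its start. Heights are nondecreasing in time, because the feasible set only shrinks. By Lemma 5.1, the means of the pool arms are within $4r$ of the height. A round of height $y$ also has a *witness*, namely an injection $\pi$ with
$$|\gamma_{\pi(a)}-(y-p_a)|\le|I_a|\tag{4}$$
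for every arm $a$ seen by then. Here the intervals are taken at the start of the round.

Divide the heights into cells $[jr,(j+1)r)$. Group the nonempty cells by $j\bmod21$ and by the integer part of the base-two logarithm of their number of promotions. There are $O(\log n)$ groups. So some group has $L$ cells, each with at least $k$ promotions, where
$$M_\ell=O(kL\log n).\tag{5}$$
Call these cells *steps* $1,\dots,L$, in increasing order. Let $z_i$ be the height of some round in step $i$. Then $z_{i+1}-z_i\ge20r$. Put $K=\max\{k,m\}$.

It remains to bound $kL/r^2$. The first claim holds for every profile.

**Claim 5.3.**

1. *$N((0,9r])\ge K/2$, and hence $K/r^2\le162H$.*
2. *$KL\le n$, and $N([z_l-z_i-7r,\ z_l-z_i+7r])\ge K$ for all $i<l$.*

*Proof.* (1) Lemma 5.1 gives $N((0,4r])\ge m$. Now consider the start of the last round in a step. All arms promoted in that step have been seen by then. Their intervals have length at most $4r$, and their means are within $5r$ of the height of this round. By (4), $N((0,9r])\ge k-1$. Since $\max\{m,k-1\}\ge K/2$, the first part follows.

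(2) For each step $i$, there are $K$ arms with means within $5r$ of $z_i$ whose intervals have length at most $2r$ after the step. If $K=k$, take arms promoted in the step. Otherwise, take arms from the pool of the round defining $z_i$. These sets are disjoint for different steps, so $KL\le n$. Applying (4) to them with the witness of $z_l$ gives the count. ∎

The next claim uses the accurate measurements. Define $\theta_t=\sqrt{kt/q}\,/(46r)$.

**Claim 5.4.** *Assume (R2), and consider $t\ge q$ consecutive steps $i,\dots,i+t-1$. There are $x_1,\dots,x_q\in[z_i-5r,\ z_{i+t-1}+5r]$ with the following property. For every step $l\ge i+t$, with fewer than $q^3$ exceptions, there are $u\in[q]$ and a point $a$ such that*
$$|a-(z_l-x_u)|\le6r\qquad\text{and}\qquad\lambda(a)\ge\theta_t.$$

*Proof.* From the first promotion of step $i$ to the last promotion of step $i+t-1$, the counter takes at least $kt$ consecutive values. Choose $h\ge0$ with $2^h\le kt/q<2^{h+1}$. At least $q$ of the counter values are divisible by $2^h$. Let $x_1,\dots,x_q$ be the means of $q$ corresponding arms. These arms are distinct, and their means lie in the stated range. After promotion, their intervals have length at most $2\varepsilon$, where
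$$\varepsilon=r2^{-h/2}\le\min\big\{r,\ r\sqrt{2q/(kt)}\big\}.$$

Suppose there are $q^3$ exceptional steps. We select $q$ of them, with chosen heights $y_1,\dots,y_q$, such that
$$|(y_v-x_u)-(y_{v'}-x_{u'})|>4r\qquad\text{for all }v\ne v'\text{ and all }u,u'.\tag{6}$$
This can be done greedily. Each selected step forbids at most $q^2$ intervals of length $8r$, and each such interval contains at most one $z_l$.

Let $\gamma_{uv}$ be the entry that the witness of $y_v$ assigns to the $u$-th arm. By (4),
$$|\gamma_{uv}-(y_v-x_u)|\le2\varepsilon.$$
These entries are nonzero, since $y_v-x_u\ge15r$. Their indices are distinct within a column by injectivity, and across columns by (6).

The number $\gamma_{u1}+\gamma_{1v}-\gamma_{11}$ is within $6\varepsilon$ of $y_v-x_u$. The interval between it and $\gamma_{uv}$ therefore has length at most $8\varepsilon$ and lies within $6r$ of $y_v-x_u$. The selected steps are exceptional, so $\lambda<\theta_t$ on this interval. Its $\Lambda$-measure is thus at most $8\varepsilon\theta_t\le8\sqrt2/46<1/4$. Hence $(\gamma_{uv})$ is a grid, contradicting (R2). ∎

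If $L<q^4$, Claim 5.3 already gives $kL/r^2=\tilde O(H)$. In the next two proofs we therefore assume $L\ge q^4$, and we put $t=\lfloor L/3\rfloor$.

**Lemma 5.5 (Smoothed gaps).** *If $\Gamma$ is a regular $\sigma$-perturbation of a base, then $kL/r^2=\tilde O(\rho H)$.*

*Proof.* Apply Claim 5.4 to the first $t$ steps. At least $t/2$ of the last $t$ steps are not exceptional, and at least $t/(2q)$ of these use the same $x_u$. This gives at least $t/(2q)$ points $a_j$ with $\lambda(a_j)\ge\theta_t$. They are at least $8r$ apart, and each is at least $z_{L-t+1}-z_t-11r\ge tr$.

The density $f_i$ equals $1/(\sigma b_i)$ on an interval of length $\sigma b_i$. That interval contains at most $\sigma b_i/r+1$ of the points, and none unless $b_i\ge tr$. Summing over $i$ gives
$$\frac t{2q}\,\theta_t\le\sum_j\lambda(a_j)\le\frac nr\Big(1+\frac1{\sigma t}\Big).$$
Therefore
$$kL^3\min\{1,\sigma L\}^2=O(q^3n^2).$$

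Let $X=kL/K$. Then $X\le L$ and $mX\le kL$, so $mX^3\min\{1,\sigma X\}^2=O(q^3n^2)$. Claim 5.3 also gives $X\le L\le n/m$. Together these imply $X=O(q\rho)$. Finally, $kL/r^2=XK/r^2\le162XH$. ∎

**Lemma 5.6 (Unimodal intensity).** *If $\Gamma$ is regular and $\lambda$ is unimodal, then $kL/r^2=\tilde O(H+\Phi_m(\lambda))$.*

*Proof.* Call steps $t+1,\dots,2t$ the *middle steps*. Let $G=z_{2t}-z_{t+1}$ and $d=G/t\ge r$. With $A=q^5$, we first show that
$$\lambda(a)\ge\frac{\max\{K,\sqrt{ka/d}\}}{Ar}\qquad\text{for all }a\in[9r,G].\tag{7}$$
By unimodality, it suffices to find a point of large intensity on each side of $a$. Apply Claim 5.4 to the first $t$ steps, and take a non-exceptional step after step $2t$. This gives a point $a^+\ge G$ with $\lambda(a^+)\ge\theta_t\ge1/r$.

*The term $K$.* By Claim 5.3(1) and (R3), some point of $(0,9r]$ has intensity at least $K/(144q^2r)$. On the other side there are two cases.

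- If $K<8q$, then $\lambda(a^+)\ge K/(8qr)$.
- If $K\ge8q$, apply (R1) to the interval of Claim 5.3(2) with $i=1$ and $l=L$. This interval lies beyond $G$, has length $14r$, and has $\Lambda$-measure at least $K/4$. So it contains a point of intensity at least $K/(56r)$.

In both cases, $\lambda\ge K/(q^3r)$ on $[9r,G]$.

*The term $\sqrt{ka/d}$.* Let $s=\lfloor a/(4d)\rfloor\le t/4$. If $s<q^3$, then $\sqrt{ka/d}\le2Kq^{3/2}$, and the previous bound suffices.

Otherwise, the middle steps contain at least $t/(3s)$ disjoint runs of $2s$ consecutive steps. In one of these runs, the numbers $z_i$ span at most $3sd\le3a/4$. Apply Claim 5.4 to the first half of this run, and take a non-exceptional step in its second half. We obtain a point at most $3a/4+11r\le a$ with intensity at least $\theta_s$. Since also $\lambda(a^+)\ge\theta_s$,
$$\lambda(a)\ge\theta_s\ge\frac{\sqrt{ka/(8dq)}}{46r}.$$
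This proves (7).

*Constructing a ramp.* Set
$$g=A\,(Kdr^2/k)^{1/3}\ge Ar,\qquad U=G/g.$$
For $u\in[1,U]$, inequality (7) gives
$$g\lambda(ug)\ge K\qquad\text{and}\qquad\big(g\lambda(ug)\big)^2\ge\frac{kug^3}{A^2dr^2}\ge Ku.$$
Moreover, $KU/g^2=kt/(A^3r^2)$.

If $U\ge q^2$, then $(g,K,U)$ is an $m$-ramp, so $KU/g^2\le\Phi_m(\lambda)$. If $U<q^2$, then $KU/g^2\le K/r^2\le162H$. In either case, $kL/r^2=O(A^3(H+\Phi_m(\lambda)))$. ∎

**The upper bounds of Theorems 1 and 2.** By Lemma 3.1, the profile is regular with probability $1-o(1)$. Regularity does not depend on $m$, the order, or $p^*$. Combine (5) with Lemmas 5.1, 5.2, 5.5 and 5.6. On every stream with a regular profile, with probability at least $1-\delta$, the algorithm returns the best arm after
$$\tilde O\big(\rho H\log(n/\delta)\big)\qquad\text{or}\qquad\tilde O\big((H+\Phi_m(\lambda))\log(n/\delta)\big)$$
pulls, respectively. Take $\delta=1/10$ and halt if the relevant bound would be exceeded. Together with Section 4, this proves both theorems. ∎

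## 6 Proof of Corollary 3

Here $\lambda(a)=(n-1)\beta4^\beta a^{\beta-1}$ on $(0,1/4]$, which is unimodal. Constants in this section may depend on $\beta$.

**The value of $H$.** With probability at least $1-1/q$, all nonzero gaps exceed $a_0=(nq)^{-1/\beta}/4$. The expected contribution to $H$ of gaps above $a_0$ is
$$\int_{a_0}^{1/4}\lambda(a)a^{-2}\,da=\tilde O(n^{2/\beta}+n),$$
so Markov's inequality gives the upper bound. Conversely, $H\ge n$, and (R1) gives a nonzero gap of size $O((q/n)^{1/\beta})$.

**Upper bounds on $\Phi_m$.** Let $(g,\kappa,U)$ be an $m$-ramp of value $V$. Condition (1) at $u=1$ gives $m\le\kappa=O(ng^\beta)$, so $g=\Omega((m/n)^{1/\beta})$. At $u=U$, it gives $V\le\lambda(Ug)^2$.

If $\beta\le1$, then $V\le\lambda(g)^2=O(n^{2/\beta})$. If $\beta\ge1$, then $V=O(n^2)$. Since $Ug\le1/4$, we also have $V=O(ng^{\beta-3})$. This is $O(m(n/m)^{3/\beta})$ for $\beta\le3$ and $O(n)$ for $\beta\ge3$.

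**Lower bound on $H+\Phi_m$.** For $\beta\le1$ or $\beta\ge3$, the minimum in the corollary is already $\tilde O(H)$. For $1<\beta<3$, take
$$\kappa=m,\qquad g=\max\{(m/n)^{1/\beta},\ (m/n^2)^{1/3}\},\qquad U=1/(4g).$$
Then $\kappa U/g^2=\frac14\min\{n^2,m(n/m)^{3/\beta}\}$. If $U<q^2$, this equals $16mU^3=\tilde O(n)$, and there is nothing to prove.

Otherwise, $g\lambda(ug)\ge g\lambda(g)\ge m$ for all $u\in[1,U]$. The inequality $g\lambda(ug)\ge\sqrt{mu}$ holds at $u=1$ and at $u=U$ by the choice of $g$. Both sides are multiples of powers of $u$, so it also holds in between. Thus $(g,m,U)$ is an $m$-ramp, and Theorem 2 completes the proof. ∎

## 7 Conclusion

With known gaps, the cost of a single pass depends on how well the profile can imitate its own translates at an affordable precision. We determined this cost for worst-case smoothed profiles and for typical profiles with unimodal intensity. We did not optimize the logarithmic factors, and our algorithm stores $O(n)$ confidence intervals in addition to its $m$ arms. A formula for every deterministic profile remains open. Remark 4.2 and Corollary 3 show that it must use more than $n$, $H$ and $\Delta_{[2]}$ at polylogarithmic accuracy.
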